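# A Strongly Convex Augmented Primal-Dual Function for Semidefinite Programs with a Unique Strictly Complementary Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit convex function whose minimizers yield the optimal solutions of a strictly feasible pair of semidefinite programs. If the solution is unique and strictly complementary, the function is globally strongly convex, with a Lipschitz continuous and strongly semismooth gradient. Its condition number is then polynomially bounded in the matrix order, the norm of the solution, and the norm of the inverse KKT Jacobian. This improves a local result of Jarre and Rendl for a nonconvex function, and it answers their question about a characterization of the solution that is both convex and well conditioned. The price is a lifting to Kronecker products: one evaluation costs $O(n^3)$ operations, where $n$ is the dimension of the matrix space. Uniqueness and strict complementarity are shown to be necessary within a natural class of convex characterizations that depend smoothly on the data. The construction extends to symmetric cones.

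**Key words.** Semidefinite program, augmented primal-dual function, strong convexity, error bound, Kronecker product.

## 1 Introduction

We show how to write a regular semidefinite program as the minimization of a single differentiable, strongly convex function on an affine space. Here "regular" means strictly feasible with a unique, strictly complementary primal-dual solution. The function is given by a closed formula in the eigenvalues of a linear matrix pencil. It involves no homotopy parameter and no estimate of the solution.

Our starting point is the augmented primal-dual function (apd-function) $\phi$ of Jarre and Rendl [10]. It is convex, but it may grow only to fourth order at the solution of a regular program. The main result of [10], Lemma 1, restores second order growth near the solution by adding the nonconvex term $\|XS-SX\|_F^2$. Just before that lemma, the authors point out that they know of no computable characterization of the solution that combines convexity with good conditioning.

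Theorem 1 below provides one for semidefinite programs, under the assumption used in [10]. The generalized Hessians of our function are uniformly positive definite at *all* points, with explicit bounds. Hence the Polak–Ribière method proposed in [10], applied to this function, converges linearly from any starting point, and Newton's method is locally quadratically convergent. The function has more variables than $\phi$ and is more expensive to evaluate. Remark 1 shows that no smooth, data independent convex regularization in the original variables can achieve the same.

The apd-approach was carried over to second order cones by Schmallowsky [17] and to the doubly nonnegative cone by Davi and Jarre [4]. The convex merit function for linear programs in [14] has a singular Hessian at every solution. For the usual convex optimality system, Sturm's theory [19] gives an error bound with exponent $1/2$ under strict complementarity; our lifted system has exponent $1$ for regular programs. Nonconvex KKT residuals are well understood. Chan and Sun [3] characterize the nonsingularity of their generalized Jacobians. Under strict complementarity alone, splitting methods converge linearly, locally [6, 11, 12] or, for a Bregman variant, globally [7]. These methods do not minimize a fixed strongly convex function, and we do not claim linear convergence as such to be new. The closest convex result that we know is the strongly convex minimax reformulation of Wang and Kılınç-Karzan [22]. It needs prior knowledge of the solution on a subspace, and a certificate built from an accurate dual point.

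Linearizing products of constraints is a classical idea [18], and Kronecker products of semidefinite constraints have been used to relax nonconvex problems [2, 20]. To our knowledge, two ingredients are new: the use of this lifting to obtain a Lipschitz error bound for a problem that is already convex, and a spectral penalty that turns such a bound into strong convexity.

## 2 Semidefinite programs and the apd-function

Let $\mathcal S^l$ be the space of real symmetric $l\times l$ matrices and $n:=l(l+1)/2$. We write $X\bullet S:=\operatorname{tr}(XS)$ and $X\circ S:=(XS+SX)/2$. The Frobenius norm is $\|\cdot\|$, operator norms are $\|\cdot\|_2$, and $d(\cdot,\cdot)$ is the Euclidean distance. For a subspace $\mathcal L\subset\mathcal S^l$ of codimension $m$, $0<m<n$, consider

$$(P)\qquad \text{minimize } C\bullet X \mid X\in\mathcal L+B,\ X\succeq0,$$

$$(D)\qquad \text{minimize } B\bullet S \mid S\in\mathcal L^\perp+C,\ S\succeq0.$$

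An *optimal pair* is a feasible pair $Z=(X,S)$ with $X\bullet S=0$. On $(\mathcal L+B)\times(\mathcal L^\perp+C)$ we have $X\bullet S=C\bullet X+B\bullet S-B\bullet C$. Hence

$$\boldsymbol A:=\{(X,S)\in(\mathcal L+B)\times(\mathcal L^\perp+C)\mid X\bullet S=0\}$$

is an affine space. On it, the apd-function is $\phi(Z):=\frac12 d(Z,\mathcal S^l_+\times\mathcal S^l_+)^2$.

**Assumption 1** *Both programs are strictly feasible, the optimal pair $Z_*=(X_*,S_*)$ is unique, and $X_*+S_*\succ0$.*

If $B\in\mathcal L$ or $C\in\mathcal L^\perp$, one objective is constant on its feasible set and Assumption 1 fails. We exclude these cases. After projecting and rescaling as in [10, Section 7.2], we may assume

$$B\in\mathcal L^\perp,\qquad C\in\mathcal L,\qquad \|B\|=\|C\|=1. \tag{1}$$

The Jacobian of the KKT system at $Z_*$ is

$$J:\mathcal L\times\mathcal L^\perp\to\mathcal S^l,\qquad J(U,V):=U\circ S_*+X_*\circ V.$$

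Its invertibility is well known [1]. We include the argument because the same computation gives two estimates needed later.

**Lemma 1** *Under Assumption 1, $J$ is invertible. Put*

$$\kappa:=\max\{\|X_*\|,\ \|S_*\|,\ \|J^{-1}\|_2\}.$$

*Then $\kappa\ge1$, and there are $U_0\in\mathcal L$, $V_0\in\mathcal L^\perp$ of norm at most $\sqrt2\kappa^2$ with $S_*\bullet U_0=\operatorname{tr}S_*$, $X_*\bullet V_0=\operatorname{tr}X_*$, and*

$$\hat X:=6\kappa^5X_*+U_0\succeq\tfrac12I,\qquad \hat S:=6\kappa^5S_*+V_0\succeq\tfrac12I.$$

**Proof.** Since $X_*\bullet B=S_*\bullet C=1$, both $X_*$ and $S_*$ have norm at least $1$. In a suitable orthonormal basis, $X_*=\operatorname{Diag}(\Lambda,0)$ and $S_*=\operatorname{Diag}(0,\Sigma)$, where $\Lambda,\Sigma$ are diagonal with positive entries $\lambda_i,\sigma_j$. The $11$-, $12$- and $22$-blocks of $J(U,V)$ are

$$\Lambda\circ V_{11},\qquad \tfrac12(U_{12}\Sigma+\Lambda V_{12}),\qquad U_{22}\circ\Sigma .$$

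If $J(U,V)=0$, then $V_{11}=0$, $U_{22}=0$, and

$$0=U\bullet V=-2\sum_{i,j}(\lambda_i/\sigma_j)(V_{12})_{ij}^2.$$

So $U_{12}=V_{12}=0$, and $Z_*+t(U,V)$ is optimal for small $|t|$. Uniqueness gives $U=V=0$. Both spaces have dimension $n$, so $J$ is invertible.

Solving $J(U,V)=e_ie_i^T$ gives $1=\lambda_iV_{ii}\le\lambda_i\kappa$. Thus $\lambda_i\ge1/\kappa$, and likewise $\sigma_j\ge1/\kappa$.

Let $(U_0,V_0):=J^{-1}(X_*+S_*)$. Its norm is at most $u:=\sqrt2\kappa^2$. Moreover $(U_0)_{22}=I$ and $(V_0)_{11}=I$, which gives the trace identities. For $\xi=(\xi_1,\xi_2)$,

$$\xi^T\hat X\xi\ge(6\kappa^4-u)\|\xi_1\|^2-2u\|\xi_1\|\|\xi_2\|+\|\xi_2\|^2\ge(6\kappa^4-u-2u^2)\|\xi_1\|^2+\tfrac12\|\xi_2\|^2\ge\tfrac12\|\xi\|^2 .$$

The matrix $\hat S$ is treated in the same way. □

**Simple example:** We clarify the result that is to be improved. Lemma 1 of the preprint [10] asserts that $\Psi:=\phi+\|XS-SX\|^2$ has a positive definite generalized Hessian at $Z_*$, while its proof addresses second order growth. The two properties differ. Take $l=3$, the single constraint $\operatorname{tr}X=1$, and $C=\operatorname{Diag}(0,1,1)$, without the rescaling (1). Assumption 1 holds. For $|s|<t<1/2$, the pair

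$$X=\operatorname{Diag}(1-2t,\,t+s,\,t-s),\qquad S=C-2tI$$

lies in $\boldsymbol A$. The function $\Psi$ is smooth near this pair, and its value $2t^2$ does not depend on $s$. Letting $t\to0$ gives an element of the generalized Hessian at $Z_*$ that is not positive definite. For the variant $\phi+\|XS\|^2$ used in the experiments of [10], positive definiteness at $Z_*$ does hold, because $\|US_*+X_*V\|\ge\|J(U,V)\|$. It is this stronger local property that we make global.

**Discussion:** One might first look for a convex substitute for $\|XS\|^2$. There is none in the following sense.

**Remark 1** *Let $f:\mathcal S^l\times\mathcal S^l\to[0,\infty)$ have a locally Lipschitz gradient and vanish whenever $X,S\succeq0$ and $X\bullet S=0$. Suppose $f$ is convex on $\boldsymbol A$ for all data $(\mathcal L,B,C)$, including $B=C=0$. Then, for data satisfying (1), $f=O(\phi)$ on bounded subsets of $\boldsymbol A$. In particular, $f$ has no second order growth in the example of [10, Section 5], where $\phi$ vanishes to fourth order along a line.*

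**Proof.** Let $(X,S)\in\boldsymbol A$. As $X\bullet S=0$, the affine space for the data $(\mathbb RX,0,0)$ contains $(2X,0)$ and $(0,2S)$. Therefore $2f(X,S)\le f(2X,0)+f(0,2S)$. Both $f$ and $\nabla f$ vanish on $\mathcal S^l_+\times\{0\}$ and on $\{0\}\times\mathcal S^l_+$. So the right hand side is $O(d(X,\mathcal S^l_+)^2+d(S,\mathcal S^l_+)^2)$. □

## 3 Lifting the optimality conditions

The equation $X\circ S=0$ is linear in the Kronecker product $X\otimes S$. We therefore take as unknown a matrix $T\in\mathcal S^l\otimes\mathcal S^l\subset\mathcal S^{l^2}$, and write

$$T[P,Q]:=T\bullet(P\otimes Q)\qquad\text{for }P,Q\in\mathcal S^l .$$

If $T,P,Q\succeq0$, then $T[P,Q]\ge0$. With $\mathcal L_P:=\mathcal L+\mathbb RB$ and $\mathcal L_D:=\mathcal L^\perp+\mathbb RC$, define the affine space

$$\boldsymbol T:=\{T\in\mathcal L_P\otimes\mathcal L_D\mid T[B,C]=1\}.$$

Its dimension $n+m(n-m)$ is less than $(m+1)n$, the size of a dense input. Each $T\in\boldsymbol T$ has an orthogonal decomposition

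$$T=B\otimes C+U\otimes C+B\otimes V+R,\qquad U\in\mathcal L,\quad V\in\mathcal L^\perp,\quad R\in\mathcal L\otimes\mathcal L^\perp. \tag{2}$$

From it we read off $Z(T)=(X(T),S(T)):=(B+U,\,C+V)$. Equivalently,

$$X(T)\bullet P=T[P,C],\qquad S(T)\bullet Q=T[B,Q].$$

The map $Z(\cdot)$ is affine and nonexpansive, and $Z(X\otimes S)=(X,S)$ for $X\in\mathcal L+B$, $S\in\mathcal L^\perp+C$.

Let $\pi$ be the linear map with $\pi(P\otimes Q)=P\circ Q$. Put $N:=l^2+2l+2$ and

$$M(T):=\begin{pmatrix}1&T[C,C]\\ T[C,C]&-T[C,B]\end{pmatrix},\qquad Y(T):=\operatorname{Diag}\big(T,\ M(T),\ \pi(T),\ -\pi(T)\big)\in\mathcal S^N .$$

Each entry of $PQ$ is a sum of $l$ entries of $P\otimes Q$, and no entry is used twice. Hence $\|\pi\|_2\le\sqrt l$. Since $C\otimes C$ and $C\otimes B$ are orthonormal and $3+2l\le4l$ (note that $l\ge2$), we obtain

$$\|T-T'\|\le\|Y(T)-Y(T')\|\le2\sqrt l\,\|T-T'\|\qquad\text{for }T,T'\in\boldsymbol T. \tag{3}$$

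**Lemma 2** *Let $(X_*,S_*)$ be any optimal pair, $v:=C\bullet X_*$, and $w:=(v,-1)^T$. Let $T\in\boldsymbol T$ and $g:=\operatorname{tr}\pi(T)$. Then*

$$g=T[C,C]+T[B,B]=T[S_*,C]+T[B,X_*], \tag{4}$$

$$T[S_*,X_*]=-w^TM(T)w-vg. \tag{5}$$

*Moreover, for $U\in\mathcal L$, $V\in\mathcal L^\perp$ and all $P,Q\in\mathcal S^l$,*

$$T[P,U]=(S_*\bullet U)\,T[P,C],\qquad T[V,Q]=(X_*\bullet V)\,T[B,Q]. \tag{6}$$

**Proof.** For $P\in\mathcal L_P$ and $Q\in\mathcal L_D$, (1) gives

$$P\bullet Q=(P\bullet C)(Q\bullet C)+(P\bullet B)(Q\bullet B).$$

By linearity this proves the first equation in (4).

The value $T[P,Q]$ depends only on the projections of $P$ onto $\mathcal L_P$ and of $Q$ onto $\mathcal L_D$. As $B\bullet S_*=-v$, the projections of $S_*$ and $V$ onto $\mathcal L_P$ are $C-vB$ and $(X_*\bullet V)B$. The projections of $X_*$ and $U$ onto $\mathcal L_D$ are $B+vC$ and $(S_*\bullet U)C$. This gives (6) and the rest of (4). Finally,

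$$T[C-vB,\,B+vC]=T[C,B]+2v\,T[C,C]-v^2-vg,$$

which is (5). □

**Lemma 3** *If $(P)$ and $(D)$ are strictly feasible, then $Z(\cdot)$ maps $\{T\in\boldsymbol T\mid Y(T)\succeq0\}$ onto the nonempty set of optimal pairs.*

**Proof.** Optimal pairs exist by strong duality. For any such pair, $T_*:=X_*\otimes S_*\succeq0$ satisfies $\pi(T_*)=0$ and $M(T_*)=(1,v)^T(1,v)$. Hence $Y(T_*)\succeq0$.

Conversely, let $Y(T)\succeq0$. Then $g=0$. Since $T[S_*,X_*]\ge0$, equation (5) forces $T[S_*,X_*]=0$. Let $X^0,S^0$ be strictly feasible, so that $p:=S_*\bullet X^0$ and $q:=X_*\bullet S^0$ are positive. By (6) with $U=X^0-X_*$ and $V=S^0-S_*$,

$$0\le T[S_*,X^0]=p\,T[S_*,C],\qquad 0\le T[S^0,X_*]=q\,T[B,X_*].$$

By (4), both quantities vanish. As $X^0,S^0\succ0$, it follows that $T[S_*,Q]=T[P,X_*]=0$ for all $P,Q\succeq0$. Now (6) gives

$$p\,X(T)\bullet P=T[P,X^0]\ge0\qquad\text{for all }P\succeq0.$$

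Thus $X(T)\succeq0$, and likewise $S(T)\succeq0$. By (4), $X(T)\bullet S(T)=g=0$. □

## 4 Solving (P) and (D)

### 4.1 The lifted apd-function

The squared distance to $\mathcal S^N_+$ has no curvature in directions that only move positive eigenvalues. We therefore couple every eigenvalue with every other one. For $Y\in\mathcal S^N$ let

$$K_\tau(Y):=Y\otimes I+\tau\,I\otimes Y,\qquad h(Y):=\frac1{2N}\int_0^1 d\big(K_\tau(Y),\mathcal S^{N^2}_+\big)^2\,d\tau . \tag{7}$$

The matrices $K_\tau(Y)$ are used only in proofs. If $Y$ has eigenvalues $\lambda_i$, then $K_\tau(Y)$ has eigenvalues $\lambda_i+\tau\lambda_j$. With $a_-:=\min\{a,0\}$, integration gives

$$h(Y)=\frac1N\sum_{i,j=1}^N\omega(\lambda_i,\lambda_j),\qquad \omega(a,b):=\frac{(a+b)_-^3-a_-^3}{6b}\ \ (b\ne0),\qquad \omega(a,0):=\frac{a_-^2}2 . \tag{8}$$

The *lifted apd-function* is

$$\Theta(T):=h(Y(T))\qquad\text{for }T\in\boldsymbol T.$$

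Its derivatives are taken within $\boldsymbol T$. The generalized Hessian is the Clarke Jacobian of $\nabla\Theta$. A locally Lipschitz map $F$ is *strongly semismooth* at $y$ if it is directionally differentiable and

$$F(y+\Delta)-F(y)-W\Delta=O(\|\Delta\|^2)\qquad\text{for }W\in\partial F(y+\Delta),\ \Delta\to0. \tag{9}$$

We measure infeasibility by $\varepsilon(Y):=\max\{0,-\lambda_{\min}(Y)\}$.

**Theorem 1** *Let the data satisfy (1).*

*(a) $\Theta$ is convex. Its gradient is Lipschitz continuous with constant $10\,l$ and is strongly semismooth everywhere.*

*(b) If $(P)$ and $(D)$ are strictly feasible, then $\min\Theta=0$, and $Z(\cdot)$ maps the minimizers of $\Theta$ onto the optimal pairs.*

*(c) Under Assumption 1, $T_*=X_*\otimes S_*$ is the only minimizer, and*

$$\|Z(T)-Z_*\|\le\|T-T_*\|\le100\,l^2\kappa^{13}\,\varepsilon(Y(T))\qquad\text{for all }T\in\boldsymbol T. \tag{10}$$

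*(d) Under Assumption 1, $\Theta$ is strongly convex on $\boldsymbol T$ with modulus*

$$\mu:=\frac1{3072\,N\gamma^8},\qquad\text{where }\gamma:=200\,l^{5/2}\kappa^{13}.$$

*At every point of $\boldsymbol T$, every element of the generalized Hessian has its eigenvalues in $[\mu,\,10\,l]$.*

We have not tried to optimize the exponents. The number $\kappa$ enters only the bounds, and not the definition of $\Theta$. Before proving the theorem we record what it implies for the methods of [10].

### 4.2 Minimizing $\Theta$

**Algorithm 1 (cg-method for $\Theta$)**
*Choose $T^0\in\boldsymbol T$. Write $G^k:=\nabla\Theta(T^k)$ and put $D^0:=-G^0$. For $k=0,1,\dots$, while $G^k\neq0$:*

1. *Let $t_k$ minimize $\Theta(T^k+tD^k)$ over $t>0$, and put $T^{k+1}:=T^k+t_kD^k$.*
2. *Put $D^{k+1}:=-G^{k+1}+\beta_kD^k$, where either $\beta_k:=G^{k+1}\bullet(G^{k+1}-G^k)/\|G^k\|^2$, or $\beta_k:=0$ for a restart.*

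**Corollary 1** *Let Assumption 1 hold and put $\chi:=10\,l/\mu$. For every starting point and every choice of restarts,*

$$\tfrac\mu2\|Z(T^k)-Z_*\|^2\le\Theta(T^k)\le\big(1-(1+\chi)^{-3}\big)^k\,\Theta(T^0).$$

*The generalized Newton method for $\nabla\Theta=0$ is well defined everywhere and is locally quadratically convergent.*

**Proof.** We follow the classical argument of [15]. The exact line search gives

$$\|G^k\|^2=-G^k\bullet D^k=(G^{k+1}-G^k)\bullet D^k\ge\mu t_k\|D^k\|^2 .$$

Together with $\|G^{k+1}-G^k\|\le10\,l\,t_k\|D^k\|$, this yields $|\beta_k|\,\|D^k\|\le\chi\|G^{k+1}\|$. So $\|D^k\|\le(1+\chi)\|G^k\|$ for all $k$. Using $\|G^k\|^2\ge2\mu\,\Theta(T^k)$,

$$\Theta(T^k)-\Theta(T^{k+1})\ge\frac{(G^k\bullet D^k)^2}{20\,l\,\|D^k\|^2}\ge\frac{\Theta(T^k)}{\chi(1+\chi)^2}.$$

This proves the second inequality. The first follows from strong convexity and the nonexpansiveness of $Z(\cdot)$. Finally, Newton's method converges locally quadratically to a zero at which the map is strongly semismooth and all generalized Jacobians are nonsingular [16, Theorem 3.2]. □

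## 5 Analysis of the lifted function

### 5.1 A global error bound

We first prove (10). Let Assumption 1 hold, let $T\in\boldsymbol T$, and put $\varepsilon:=\varepsilon(Y(T))$. Then

$$\bar T:=T+\varepsilon\,I\otimes I\succeq0,\qquad M(T)\succeq-\varepsilon I,\qquad\|\pi(T)\|_2\le\varepsilon .$$

In particular, $g=\operatorname{tr}\pi(T)$ satisfies $|g|\le l\varepsilon$.

*Step 1: two diagonal parts of $\bar T$ are $O(\varepsilon)$.* Since $|v|\le\kappa$ and $l\ge2$, equation (5) gives

$$T[S_*,X_*]\le(1+\kappa^2)\varepsilon+\kappa l\varepsilon\le2l\kappa^2\varepsilon .$$

The numbers $p:=\operatorname{tr}S_*$ and $q:=\operatorname{tr}X_*$ lie in $[1,\sqrt l\,\kappa]$. The matrices $\hat X,\hat S$ of Lemma 1 have trace at most $7.5\sqrt l\,\kappa^6$. By (6) and (4),

$$\frac{\bar T[S_*,\hat X]}p+\frac{\bar T[\hat S,X_*]}q=6\kappa^5\Big(\frac1p+\frac1q\Big)T[S_*,X_*]+g+\varepsilon(\operatorname{tr}\hat X+\operatorname{tr}\hat S)\le40\,l\kappa^7\varepsilon .$$

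As $\bar T\succeq0$ and $\hat X,\hat S\succeq\frac12I$, we conclude that

$$\bar T[S_*,I]+\bar T[I,X_*]\le80\,l^{3/2}\kappa^8\varepsilon . \tag{11}$$

*Step 2: the component in $\mathcal L\otimes\mathcal L^\perp$.* We have $\mathcal L_P=\mathcal L+\mathbb RX_*$, $\mathcal L_D=\mathcal L^\perp+\mathbb RS_*$, and $T[B,C]=1$. So we can write

$$T=X_*\otimes S_*+U\otimes S_*+X_*\otimes V+R,\qquad U\in\mathcal L,\quad V\in\mathcal L^\perp,\quad R\in\mathcal L\otimes\mathcal L^\perp. \tag{12}$$

Consider the linear map $\Gamma(H):=(I\otimes X_*)\,H\,(S_*\otimes I)$. It sends $P\otimes Q$ to $PS_*\otimes X_*Q$. Because $X_*S_*=0$, it annihilates the first three terms of (12).

The maps $P\mapsto PS_*$ on $\mathcal L$ and $Q\mapsto X_*Q$ on $\mathcal L^\perp$ have smallest singular value at least $1/\kappa$. Indeed, $\|PS_*\|\ge\|J(P,0)\|$ and $\|X_*Q\|\ge\|J(0,Q)\|$. Singular values multiply under tensor products, so

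$$\|R\|\le\kappa^2\|\Gamma(R)\|=\kappa^2\|\Gamma(T)\| .$$

On the other hand, $X_*^2\preceq\kappa X_*$ and $S_*^2\preceq\kappa S_*$. By (11),

$$\|\Gamma(\bar T)\|\le\|(I\otimes X_*)\bar T^{1/2}\|\,\|\bar T^{1/2}(S_*\otimes I)\|=\big(\bar T[I,X_*^2]\;\bar T[S_*^2,I]\big)^{1/2}\le40\,l^{3/2}\kappa^9\varepsilon . \tag{13}$$

Since $\|\Gamma(\bar T)-\Gamma(T)\|=\varepsilon\|S_*\otimes X_*\|\le\kappa^2\varepsilon$, we obtain

$$\|R\|\le41\,l^{3/2}\kappa^{11}\varepsilon.$$

*Step 3: the remaining components.* Applying $\pi$ to (12) gives $J(U,V)=\pi(T)-\pi(R)$. Hence

$$\|(U,V)\|\le\kappa\sqrt l\,(\varepsilon+\|R\|)\le42\,l^2\kappa^{12}\varepsilon,$$

and therefore

$$\|T-T_*\|\le\sqrt2\,\kappa\,\|(U,V)\|+\|R\|\le100\,l^2\kappa^{13}\varepsilon .$$

The first inequality in (10) holds because $Z(\cdot)$ is nonexpansive. □

**Note:** The gain from lifting occurs in (13). In the original space, the block $X_{12}$ lies between one large and one small diagonal block, so semidefiniteness bounds it only by $O(\sqrt\varepsilon)$. In (13), both factors under the square root are small.

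### 5.2 From the error bound to strong convexity

The next two lemmas concern only the function $h$.

**Lemma 4** *The function $h$ is convex and nonnegative, and it vanishes exactly on $\mathcal S^N_+$. Its gradient is Lipschitz continuous with constant $7/3$ and is strongly semismooth everywhere.*

**Proof.** Half the squared distance to a closed convex set is convex and has a nonexpansive gradient. Also $\|K_\tau(H)\|\le(1+\tau)\sqrt N\|H\|$. By (7), $h$ is convex and $\nabla h$ has Lipschitz constant $\int_0^1(1+\tau)^2d\tau=7/3$. If $Y\succeq0$, then $h(Y)=0$. If some $\lambda_i<0$, then $\omega(\lambda_i,\lambda_i)>0$.

The projection onto the semidefinite cone is directionally differentiable [21]. By dominated convergence, so is $\nabla h$. It remains to verify (9). We use three known facts.

- Compositions of strongly semismooth maps are strongly semismooth [8, Section 7.4].
- If $f$ is a differentiable symmetric function on $\mathbb R^N$, then the gradient of $Y\mapsto f(\lambda(Y))$ at $Y=Q\operatorname{Diag}(\lambda)Q^T$, with $Q$ orthogonal, is $Q\operatorname{Diag}(\nabla f(\lambda))Q^T$ [13].
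- If $F:\mathbb R^N\to\mathbb R^N$ is locally Lipschitz, commutes with permutations and satisfies (9) everywhere, then the spectral operator $Y\mapsto Q\operatorname{Diag}(F(\lambda))Q^T$ satisfies (9) everywhere [5, Sections 5 and 7].

By (8), it thus suffices to show that the Lipschitz map $\nabla\omega$ is strongly semismooth on $\mathbb R^2$. Near a point with $b\ne0$, it is a smooth function of the piecewise linear quantities $b$, $a_-$ and $(a+b)_-$. Near $(a,0)$ with $a\neq0$, it is linear. At the origin, the left hand side of (9) vanishes by positive homogeneity. □

**Lemma 5** *Let $\boldsymbol Y\subset\mathcal S^N$ be an affine space containing a matrix $Y_*\succeq0$. Suppose that $\gamma\ge1$ and*

$$\|Y-Y_*\|\le\gamma\,\varepsilon(Y)\qquad\text{for all }Y\in\boldsymbol Y. \tag{14}$$

*Then $h$ is strongly convex on $\boldsymbol Y$ with modulus $1/(3072\,N\gamma^8)$.*

**Proof.** Fix a direction $H$ of $\boldsymbol Y$ with $\|H\|=1$. Let $P_0$ be the orthogonal projector onto $\ker Y_*$, and choose $\nu>0$ with $Y_*\succeq\nu(I-P_0)$. For a unit vector $\xi$ put $r:=\|(I-P_0)\xi\|$. For $0<t<\nu$,

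$$\xi^T(Y_*+tH)\xi\ge-t\|P_0HP_0\|-2tr+(\nu-t)r^2\ge-t\|P_0HP_0\|-\frac{t^2}{\nu-t}.$$

Inserting $Y=Y_*+tH$ into (14) and letting $t\to0$ gives

$$\|P_0HP_0\|\ge1/\gamma . \tag{15}$$

Now let $Y\in\boldsymbol Y$ be any point other than $Y_*$, so that $\varepsilon:=\varepsilon(Y)>0$. Put $\tau_0:=1/(4\gamma^2)$. Let $P$ be the spectral projector of $Y$ for the eigenvalues that are at most $\varepsilon/\tau_0$. Since $Y_*P_0=0$,

$$\frac\varepsilon{\tau_0}\|(I-P)P_0\|_2\le\|(I-P)YP_0\|_2=\|(I-P)(Y-Y_*)P_0\|_2\le\gamma\varepsilon .$$

Thus $\|(I-P)P_0\|_2\le1/(4\gamma)$. From (15) and the identity

$$P_0HP_0=P_0(PHP)P_0+P_0(I-P)HP_0+P_0PH(I-P)P_0$$

we obtain

$$\|PHP\|\ge1/(2\gamma). \tag{16}$$

Let $e$ be a unit eigenvector of $Y$ for the eigenvalue $-\varepsilon$, and put $Q:=ee^T\otimes P$. Fix $\tau\in(0,\tau_0)$. Write $G:=K_\tau(Y)$ and $D:=K_\tau(H)$, and let $G_-$ be the projection of $G$ onto the negative semidefinite cone. The range of $Q$ is spanned by eigenvectors of $G$ with eigenvalues $-\varepsilon+\tau\lambda_j<0$. Hence $QG=QG_-$, and $G_-+tQDQ\preceq0$ for small $|t|$.

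We use this matrix as $W$ in the formula

$$\tfrac12d(G+tD,\mathcal S^{N^2}_+)^2=\max_{W\preceq0}\big\{W\bullet(G+tD)-\tfrac12\|W\|^2\big\}.$$

This gives, with equality at $t=0$,

$$\tfrac12d(G+tD,\mathcal S^{N^2}_+)^2\ge\tfrac12\|G_-\|^2+t\,G_-\bullet D+\tfrac{t^2}2\|QDQ\|^2.$$

Here $\|QDQ\|=\|(e^THe)P+\tau PHP\|$. Second differences of convex functions are nonnegative, so Fatou's lemma applies to (7) and yields

$$\liminf_{t\to0}\frac{h(Y+tH)-2h(Y)+h(Y-tH)}{t^2}\ge\frac1N\int_0^{\tau_0}\|(e^THe)P+\tau PHP\|^2\,d\tau .$$

For any matrices $A_0,A_1$ we have $\int_0^{\tau_0}\|A_0+\tau A_1\|^2d\tau\ge\tau_0^3\|A_1\|^2/12$. By (16), the lower limit is therefore at least

$$\frac{\tau_0^3}{48N\gamma^2}=\frac1{3072\,N\gamma^8}.$$

On any line in $\boldsymbol Y$, parametrized by arc length, the derivative of $h$ is Lipschitz continuous. We have shown that the second derivative is at least this constant almost everywhere. Integration proves the claim. □

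**Proof of Theorem 1.** Part (a) follows from Lemma 4 and (3), since $\frac73\cdot4l\le10\,l$. Part (b) follows from Lemmas 3 and 4. The bound in (c) was proved in Section 5.1, and it shows that $T_*$ is the only zero of $\Theta$.

By (10) and (3), the affine space $Y(\boldsymbol T)$ satisfies (14) with $\gamma=200\,l^{5/2}\kappa^{13}$. Lemma 5 and the first inequality in (3) give the strong convexity in (d). Wherever the Hessian of $\Theta$ exists, it is thus symmetric with eigenvalues in $[\mu,10\,l]$. This property is preserved by limits and convex combinations, so it holds for all generalized Hessians. □

## 6 Computation of $\Theta$ and its gradient

The matrix $Y(T)$ has order $N=O(n)$. One eigenvalue decomposition, counted as $O(N^3)$ operations, gives $h(Y(T))$ by (8), and it gives $\nabla h(Y(T))$ by the formula in the proof of Lemma 4.

To obtain $\nabla\Theta(T)$, apply the adjoint of the linear part of $Y(\cdot)$, project onto $\mathcal L_P\otimes\mathcal L_D$, and remove the component along $B\otimes C$. If elements of $\mathcal S^l\otimes\mathcal S^l$ are stored as $n\times n$ arrays, the projection acts separately on columns and rows. It amounts to $2n$ projections onto $\mathcal L$, and needs no factorization beyond the one used in [10].

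The total is $O(n^3)$ operations and $O(n^2)$ storage. This is the order of one dense Newton step in the original variables. It is much more than the $O(l^3+mn)$ operations needed for $\nabla\phi$.

## 7 Necessity of Assumption 1

Assumption 1 cannot be weakened by choosing a different lifting or penalty of the same general type. In this section $\mathcal L$ is fixed, and the data $\theta=(B,C)$ vary without the normalization (1).

**Theorem 2** *Let $\psi:\mathbb R^r\to[0,\infty)$ be convex with a Lipschitz gradient. Let $\mathcal G_\theta:\mathbb R^k\to\mathbb R^r$ and $\mathcal Z_\theta:\mathbb R^k\to\mathcal S^l\times\mathcal S^l$ be affine maps whose coefficients are continuously differentiable in $\theta$. Suppose that, for every $\theta$ near $\theta_0$, the function $f_\theta(u):=\psi(\mathcal G_\theta u)$ has a zero, and $\mathcal Z_\theta$ maps each zero to an optimal pair for $\theta$.*

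*If $f_{\theta_0}(u)\ge c\|u-u_0\|^2$ near a zero $u_0$ of $f_{\theta_0}$, with $c>0$, then Assumption 1 holds for $\theta_0$.*

Near strictly feasible data with $B\notin\mathcal L$ and $C\notin\mathcal L^\perp$, the function $\Theta$ has this form. Take $\psi=h$ and $u=(U,V,R)$ from (2), and note that the normalization (1) is smooth in $\theta$. For such data, $\Theta$ is therefore strongly convex *if and only if* Assumption 1 holds.

**Proof.** Let $\Omega$ be the closed convex zero set of $\psi$. Then $\psi=O(d(\cdot,\Omega)^2)$. So the convex function $\rho(u):=d(\mathcal G_{\theta_0}u,\Omega)$ satisfies $\rho(u)\ge c'\|u-u_0\|$ near $u_0$, with $c'>0$. Since $\rho(u_0)=0$, convexity extends this bound to all $u$.

Fix a direction $\delta$. For small $t>0$, let $u_\pm$ be zeros for $\theta_\pm:=\theta_0\pm t\delta$. Then

$$c'\|u_\pm-u_0\|\le\|\mathcal G_{\theta_0}u_\pm-\mathcal G_{\theta_\pm}u_\pm\|=O\big(t(1+\|u_\pm\|)\big),$$

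so $u_\pm=u_0+O(t)$. Consequently $\mathcal G_{\theta_\pm}u_\pm=\mathcal G_{\theta_0}u_\pm\pm ta+o(t)$ for a fixed vector $a$. The midpoint of these two points lies in $\Omega$. Hence $\rho(\frac12(u_++u_-))=o(t)$, which gives $u_++u_-=2u_0+o(t)$.

Put $Z_0=(X_0,S_0):=\mathcal Z_{\theta_0}u_0$. Along a suitable sequence $t\to0$, the optimal pairs $Z_\pm=(X_\pm,S_\pm):=\mathcal Z_{\theta_\pm}u_\pm$ thus satisfy

$$Z_\pm=Z_0\pm t\,\dot Z+o(t) \tag{17}$$

for some $\dot Z$.

*Uniqueness.* Let $X_1$ be optimal for $(P)$ at $\theta_0$, and take $\delta=(0,X_0-X_1)$. The optimality of $X_+$ for $\theta_+$ and of $X_1$ for $\theta_0$ gives $(X_0-X_1)\bullet(X_+-X_1)\le0$. In the limit, $X_1=X_0$. The dual solution is unique by symmetry.

*Strict feasibility.* If $(P)$ is not strictly feasible, separation gives a nonzero $W\succeq0$ in $\mathcal L^\perp$ with $B\bullet W\le0$. Then $S_0+W$ is a second dual solution, which is impossible. The same argument applies to $(D)$.

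*Strict complementarity.* Suppose that $X_0e=S_0e=0$ for a unit vector $e$. Take $\delta=(ee^T,0)$, and let $D$ be the primal part of $\dot Z$. Then $D-ee^T\in\mathcal L$. Since both $X_+$ and $X_-$ are positive semidefinite, (17) gives $\xi^TD\xi=0$ for all $\xi\in\ker X_0$.

Next take $\delta=(0,ee^T)$, and let $E$ be the dual part of $\dot Z$. In the same way, $E-ee^T\in\mathcal L^\perp$ and $e^TEe=0$. For this perturbation, $(X_0,S_0+tee^T)$ is an optimal pair for $\theta_+$. Hence $S_+X_0=0$, and so $EX_0=0$.

The range of $E$ thus lies in $\ker X_0$, where the quadratic form of $D$ vanishes. Therefore $D\bullet E=0$, and we reach the contradiction

$$0=(D-ee^T)\bullet(E-ee^T)=1. \qquad\square$$

## 8 Application to symmetric cones

Symmetric cones include all products of orthants, second order cones and semidefinite cones. Such a cone $K$ is the cone of squares of a Euclidean Jordan algebra $\mathcal E$, with product $\circ$, unit $I$, inner product $X\bullet S=\operatorname{tr}(X\circ S)$, and dimension $n$.

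We use the following standard facts, see [9]. The operator $\mathsf L(X):P\mapsto X\circ P$ is self-adjoint. If $X=\sum_i\lambda_ic_i$ for a Jordan frame $(c_i)$, then $\mathsf L(X)$ acts on the Peirce space $\mathcal E_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. In particular, $\mathsf L(X)\succeq0$ if and only if $X\in K$. The cone $K$ is self-dual, and orthogonal elements of $K$ have a common Jordan frame.

Define $\boldsymbol T\subset\mathcal E\otimes\mathcal E$, $M$, $\pi$ and $\kappa$ as before, and put

$$Y(T):=\operatorname{Diag}\big((\mathsf L\otimes\mathsf L)(T),\ M(T),\ \mathsf L(\pi(T)),\ -\mathsf L(\pi(T))\big),$$

where $(\mathsf L\otimes\mathsf L)(X\otimes S)=\mathsf L(X)\otimes\mathsf L(S)$. The order of $Y(T)$ is now $N=n^2+2n+2$.

**Theorem 3** *With this definition, Theorem 1 holds for linear programs over any symmetric cone, with different constants. The Lipschitz constant in (a) is bounded by a polynomial in $n$. Under Assumption 1, the constant in (10) and $1/\mu$ are bounded by polynomials in $n$ and $\kappa$.*

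**Proof.** Lemmas 2, 4 and 5 need no change. We have $\|X\|\le\|\mathsf L(X)\|\le\sqrt n\|X\|$ and $\|\mathsf L(X)\|_2\le\|X\|$, hence $\|\pi\|_2\le n$. So (3) holds with a polynomial in $n$ in place of $2\sqrt l$.

In Lemma 1, the three blocks are the Peirce spaces of the idempotent supporting $X_*$, and $c_i$ replaces $e_ie_i^T$. The final estimate is applied to the quadratic form of $\mathsf L(\hat X)$. The compression of $\mathsf L(U_0)$ to the $22$-space $\ker\mathsf L(X_*)$ is the identity. On the orthogonal complement, the eigenvalues of $\mathsf L(X_*)$ are at least $1/(2\kappa)$. So Lemma 1 holds with $12\kappa^5$ in place of $6\kappa^5$.

For $\bar T=T+\varepsilon I\otimes I$, the operator $(\mathsf L\otimes\mathsf L)(\bar T)$ is positive semidefinite. Its bilinear form on $a\otimes b$ and $a'\otimes b'$ equals $\bar T[a\circ a',\,b\circ b']$. Hence $\bar T[P,Q]\ge0$ for $P,Q\in K$. This is all that the converse part of Lemma 3 and Step 1 of Section 5.1 require of the first block.

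In Step 2, use $\Gamma(P\otimes Q):=(P\circ S_*)\otimes(X_*\circ Q)$. It again annihilates the first three terms of (12), and $\|R\|\le\kappa^2\|\Gamma(R)\|$. Let $(b_i)$ be an orthonormal basis of $\mathcal E$, so that $I-b_i^2\in K$. By the Cauchy–Schwarz inequality, the coordinates of $\Gamma(\bar T)$ satisfy

$$\bar T[b_i\circ S_*,\,X_*\circ b_j]^2\le\bar T[b_i^2,X_*^2]\;\bar T[S_*^2,b_j^2]\le\bar T[I,X_*^2]\;\bar T[S_*^2,I].$$

This replaces (13), at the cost of a factor $n$. Step 3 and the proof of Theorem 1 then apply with the new constants. □

## 9 Concluding remarks

Under the assumption of Jarre and Rendl, the solution of a semidefinite program has an explicit characterization that is convex and well conditioned, and both properties hold globally. Theorem 2 shows that this assumption is exact within the class of characterizations considered there.

Our results are theoretical, and we report no numerical experiments. The bound on the condition number is polynomial but very large. Since $\kappa$ need not be polynomial in the input size, it does not yield a polynomial time algorithm. It remains open whether a strongly convex characterization exists whose evaluation is as cheap as that of the original apd-function.
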